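# Sharp Convergence Rates for Stochastic Kriging on Sparse Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic kriging with tensor Markov kernels and truncated sparse grids was proposed by Ding and Zhang for simulation metamodeling in high dimensions. Their bound on the mean squared error requires a growing number of replications at every design point. For a budget of $B$ simulation runs it gives the rate $B^{-1/3}$, up to logarithms. We determine the exact order of the error, including all logarithmic factors, jointly in the number of design points and the number of replications. One replication per point attains the rate $B^{-1/2}(\log B)^{d-1}$, which no sequential procedure can improve, and we characterize the splits of the budget that attain it. On complete sparse grids we also obtain the leading constants of the integrated and the maximal error when noise dominates. For smooth response surfaces, where the model is misspecified, we improve the rate $B^{-2/5}$ to $B^{-2/3}$, up to logarithms.

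**Key words:** simulation metamodeling; stochastic kriging; tensor Markov kernel; sparse grid; budget allocation; lower bound

## 1. Introduction

A stochastic simulation model returns noisy evaluations of a response surface, and each evaluation may be costly. Stochastic kriging (Ankenman et al. 2010) predicts the surface by treating it as a realization of a Gaussian process (GP). To plan such an experiment, one must decide how many design points to use and how often to replicate at each. The decision rests on how the prediction error depends on these two numbers.

Ding and Zhang (2020) combined tensor Markov (TM) kernels with truncated sparse grid (TSG) designs. This combination permits fast exact computation, and the dimension $d$ affects its convergence rate only through logarithms. For $n$ design points, with $m_i$ replications and noise variance $\sigma^2(x_i)$ at the $i$-th point, their Theorem 3 bounds the maximal mean squared error (MSE) by

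$$
O\Big(n^{-1}(\log n)^{2(d-1)}+(\log n)^d\max_i m_i^{-1/2}\sigma(x_i)\Big).\tag{1}
$$

The second term does not decrease as points are added. It therefore calls for heavy replication: a budget $B=nm$ is split as $n\approx B^{1/3}$ and $m\approx B^{2/3}$. The bound gives no consistency when $m$ is fixed, as it is in their experiments. They leave open whether their bounds are tight. We answer this question, and the answer reverses the advice on replication.

### 1.1. Main Contributions

First, we replace (1) by matching upper and lower bounds (Theorem 1). The correct noise term is smaller by a factor $n^{-1/2}$, up to logarithms, and it has a logarithm in its denominator that depends on the noise level. The upper bound is uniform over the design space. The lower bound holds for the integrated error and for every allocation of replications.

Second, we find the leading constants on complete sparse grids (Theorem 2). They are governed by an explicit effective sample size, which equals $2^{1-d}B$ for an unreplicated grid.

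Third, we settle the order of the budget allocation problem (Corollary 1). For $d\ge2$, equal replication on a TSG attains the best rate of any procedure if and only if $\liminf \log n/\log B>1/2$. When this condition fails, unequal replication cannot recover that rate.

Last, under model misspecification we reduce the noise term from order $m^{-1/2}$ to order $m^{-1}$ (Theorem 3).

The main technical device is an average of oversampled Smolyak formulas, taken over all ways of dividing the oversampling among the coordinates. Averaging preserves the order of the bias and removes a power of a logarithm from the variance. This gain is what makes the bounds match.

### 1.2. Related Work

For noiseless data, sparse grid approximation goes back to Smolyak (1963). The order $n^{-1}(\log n)^{2(d-1)}$ and its optimality for fields of Brownian sheet type belong to classical average-case analysis; see Wasilkowski and Woźniakowski (1995) and Ritter (2000). Plumlee (2014), Teckentrup (2020), and Addy et al. (2025) study kernel interpolation on sparse grids. We claim no novelty for the noiseless term.

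For noisy data, design-independent lower bounds in terms of covariance eigenvalues are well known (Plaskota 1996, Opper and Vivarelli 1999, Ritter 2000). Our Proposition 1 is of this kind and serves as a benchmark. Le Gratiet and Garnier (2015) obtain the same order for tensor product kernels with independent random design points, by first sending $n\to\infty$ at fixed total precision. Li et al. (2022) also treat random designs. Neither analysis covers sparse grids, whose points concentrate on coordinate hyperplanes.

For noisy data on sparse grids, Ding et al. (2021) derive upper bounds for an optimization algorithm based on kernel ridge regression. Hülser and Matera (2026) balance sampling and discretization errors in sparse grid interpolation. To our knowledge, (1) has remained the best bound for stochastic kriging on TSGs.

Our proofs use several standard tools: aliasing on hyperbolic crosses and bump-function lower bounds (see Dũng et al. 2018), the combination formula for Smolyak's algorithm, and the Wiener filter.

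Sections 2 and 3 describe the model and the designs. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Supplemental Material.

## 2. Stochastic Kriging

Let $\mathsf Y$ be a zero mean GP on $[0,1]^d$ with continuous kernel $k$. A simulation run at $x$ returns $\mathsf Y(x)$ plus independent Gaussian noise of known variance $\sigma^2(x)$. We take $m_i$ runs at $x_i$, for $i=1,\dots,n$, and collect the sample means in $\bar{\mathbf Y}$. The budget is $B=\sum_i m_i$.

Put $\lambda_i=\sigma^2(x_i)/m_i$, $\mathbf\Sigma=\operatorname{diag}(\lambda_i)$, $\mathbf K=(k(x_i,x_{i'}))_{i,i'}$, and $\mathbf k(x)=(k(x,x_i))_i$. The predictor and its MSE are

$$
\widehat{\mathsf Y}(x)=\mathbf k(x)^\top(\mathbf K+\mathbf\Sigma)^{-1}\bar{\mathbf Y},\qquad V(x)=\mathbb E\big[(\widehat{\mathsf Y}(x)-\mathsf Y(x))^2\big].\tag{2}
$$

We study the integrated and the maximal MSE,

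$$
\mathrm{IMSE}=\int_{[0,1]^d}V(x)\,dx,\qquad \mathrm{MMSE}=\max_{x\in[0,1]^d}V(x).
$$

By continuity, MMSE equals the supremum over the open cube, which is the quantity bounded in (1).

Throughout, $d$ is fixed. Positive constants $c$ and $C$ may depend on $d$, the kernels, and $\sigma$, but not on the design or the replications. We write $\asymp$ for equality up to such constants and $\sim$ for a ratio tending to one. Multi-indices lie in $\{0,1,\dots\}^d$, and $|l|=\sum_j|l_j|$. Inequalities between multi-indices are coordinatewise, and $l+M$ adds the integer $M$ to every coordinate. The subscript $j$ always refers to a coordinate.

## 3. Tensor Markov Kernels and Sparse Grid Designs

A TM kernel has the form

$$
k(x,y)=\prod_{j=1}^d k_j(x_j,y_j),\qquad k_j(x_j,y_j)=p_j(x_j\wedge y_j)\,q_j(x_j\vee y_j).
$$

**Assumption 1.** The functions $p_j$ and $q_j$ belong to $C^1[0,1]$ and are positive on $(0,1)$. The function $a_j=p_j'q_j-p_jq_j'$ is positive on $[0,1]$.

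We put $a(x)=\prod_j a_j(x_j)$. The assumption covers products of Brownian motion, Brownian bridge, and Laplace kernels. It makes explicit the two-sided bound on $a_j$ that the proofs of Ding and Zhang (2020) use. Their Sturm–Liouville condition is not needed here.

**Assumption 2.** The function $\sigma$ is continuous and positive on $[0,1]^d$.

For an integer $b\ge0$, let $D_b=\{(i+\tfrac12)2^{-b}:0\le i<2^b\}$. For a multi-index $b$, let $D_b=\prod_jD_{b_j}$. These sets are pairwise disjoint. The classical sparse grid of level $\tau$ and its size are

$$
\mathcal X_\tau=\bigcup_{|b|\le\tau-1}D_b,\qquad |\mathcal X_\tau|=\sum_{r=0}^{\tau-1}2^r\binom{r+d-1}{d-1}\sim\frac{2^\tau\tau^{d-1}}{(d-1)!}.\tag{3}
$$

A TSG of level $\tau$ is any set $\mathcal X$ with $\mathcal X_\tau\subseteq\mathcal X\subsetneq\mathcal X_{\tau+1}$. Its size $n$ satisfies $n\asymp2^\tau\tau^{d-1}$, and $\tau\asymp\log n$.

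## 4. Sample Efficiency

### 4.1. Convergence Rate

Define

$$
R(\tau,\lambda)=\tau^{d-1}\left(2^{-\tau}+\sqrt{\frac{\lambda\,2^{-\tau}}{[\log(2+\lambda2^\tau)]^{d-1}}}\right).
$$

Let $\lambda_{\max}=\max_i\lambda_i$, and let $\lambda_{\rm har}=n/\sum_i\lambda_i^{-1}$ be the harmonic mean.

**Theorem 1.** *Suppose that Assumption 1 holds and that $0<\lambda_i\le\lambda_0$ for all $i$. There are constants $c$, $C$, and $\tau_0$, depending only on $d$, $k$, and $\lambda_0$, such that every TSG of level $\tau\ge\tau_0$ satisfies*

$$
c\,R(\tau,\lambda_{\rm har})\le\mathrm{IMSE}\le\mathrm{MMSE}\le C\,R(\tau,\lambda_{\max}).
$$

*In particular, under Assumption 2 and with $m_i\equiv m$, both errors have order $R(\tau,1/m)$, uniformly in $m\ge1$.*

For comparison with (1), the upper bound implies

$$
\mathrm{MMSE}=O\Big(n^{-1}(\log n)^{2(d-1)}+n^{-1/2}(\log n)^{3(d-1)/2}\max_i m_i^{-1/2}\sigma(x_i)\Big).
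$$

For fixed $m$, the denominator in $R$ lowers the power of the logarithm further, and the exact order is $n^{-1/2}(\log n)^{d-1}$. Thus the first term of (1) is tight, while the second is too large by a power of $n$.

### 4.2. Asymptotic Constants

With $m$ replications per point, the noise term of $R$ dominates when $2^\tau/m\to\infty$. We determine the leading constant throughout this regime. Let $\psi(x)=\sigma(x)\sqrt{a(x)}$, and let $\beta(x)$ be the number of coordinates of $x$ that equal $0$ or $1$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Take $m=m_\tau\ge1$ replications at each point of $\mathcal X_\tau$, where $2^\tau/m\to\infty$. Define*

$$
N=B\left(\frac{\tau-\log_2m}{2\tau}\right)^{d-1},\qquad \Phi=\frac{(\log N)^{d-1}}{2(2\pi)^{d-1}(d-1)!\,\sqrt N}.
$$

*Then, as $\tau\to\infty$:*

*(i) $\mathrm{IMSE}\sim\Phi\int_{[0,1]^d}\psi(x)\,dx$.*

*(ii) If $k(x,x)>0$ on $[0,1]^d$, then $\mathrm{MMSE}\sim\Phi\max_{x\in[0,1]^d}2^{\beta(x)}\psi(x)$.*

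The effective sample size $N$ has a simple interpretation. The error is concentrated at frequencies $(2^{l_1},\dots,2^{l_d})$ with $|l|\approx\frac12\log_2N$. To first order, such a component is observed only through the grids $D_b$ with $b\ge l$. These grids receive about $N$ of the $B$ runs.

**Example 1.** The experiments of Ding and Zhang (2020) use $k(x,y)=\exp(-\sum_j|x_j-y_j|)$, for which $a\equiv2^d$. With constant $\sigma$ and $m=1$, Theorem 2 gives

$$
\mathrm{MMSE}\sim\frac{2^{d-1/2}\,\sigma}{\pi^{d-1}(d-1)!}\cdot\frac{(\log n)^{d-1}}{\sqrt n}.
$$

### 4.3. Budget Allocation

The following benchmark applies to all designs.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. Let $\widetilde{\mathsf Y}$ be any predictor based on $B$ runs, whose locations may be chosen sequentially. For all large $B$,*

$$
\int_{[0,1]^d}\mathbb E\big[(\widetilde{\mathsf Y}(x)-\mathsf Y(x))^2\big]dx\ge c\,B^{-1/2}(\log B)^{d-1}.
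$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $d\ge2$. Consider a sequence of TSGs with sizes $n\to\infty$ and budgets $B\ge n$.*

*(i) If $\liminf\log n/\log B>1/2$ and $m_i\asymp B/n$, then $\mathrm{IMSE}\asymp\mathrm{MMSE}\asymp B^{-1/2}(\log B)^{d-1}$.*

*(ii) If $\liminf\log n/\log B\le1/2$, then $\mathrm{IMSE}/[B^{-1/2}(\log B)^{d-1}]$ is unbounded for every choice of the $m_i$.*

Theorem 2 distinguishes among the rate-optimal splits. If $\log n/\log B\to\gamma\in(1/2,1]$, then

$$
N\sim B\Big(1-\frac1{2\gamma}\Big)^{d-1}.
$$

The leading constant is therefore smallest at $\gamma=1$, which includes every fixed number of replications.

### 4.4. Model Misspecification

Suppose now that the data come from a smoother GP, while (2) is still computed with $k$.

**Theorem 3.** *Suppose that Assumption 1 holds, $k(x,x)>0$ on $[0,1]^d$, and $0<\lambda_i\le\lambda_0$. Let the response surface be a zero mean GP $\mathsf Y^*$ with kernel $k^*=\prod_jk_j^*$, where $k_j^*\in C^2([0,1]^2)$. Then, on every TSG of sufficiently large level $\tau$,*

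$$
\max_x\mathbb E\big[(\widehat{\mathsf Y}(x)-\mathsf Y^*(x))^2\big]\le C\min\Big\{R(\tau,\lambda_{\max}),\ n^{-2}(\log n)^{4(d-1)}+\lambda_{\max}(\log n)^{d-1}\Big\}.
$$

The noise term in Theorem 4 of Ding and Zhang (2020) is $\lambda_{\max}^{1/2}(\log n)^d$, which leads to the rate $B^{-2/5}$ up to logarithms. With $n\approx B^{1/3}$, Theorem 3 gives $B^{-2/3}$ up to logarithms.

**Remark 1.** Their Theorems 2 and 4 state the noiseless term with the exponent $3(d-1)$. For the kernel of Example 1, extrapolation to the corners of the cube forces the exponent $4(d-1)$, as shown at the end of Section EC.5. We do not use those two theorems.

## 5. Concluding Remarks

Stochastic kriging on sparse grids pools information across design points well enough to attain the optimal rate without replication. The predictor and the designs studied here are those of Ding and Zhang (2020), so the improved rates require no change to the method other than the budget split.

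Our results hold for fixed $d$ and known noise variances. They do not describe the regime in which $d$ is large relative to $\tau$. Theorem 2 also leaves three constants open: the constant for bounded $2^\tau/m$, the constant for properly truncated grids, and the constant of the MMSE when the kernel vanishes on part of the boundary. Theorem 1 gives the exact order in all three cases.

## References

Addy EJ, Latz J, Teckentrup AL (2025) Lengthscale-informed sparse grids for kernel methods in high dimensions. arXiv:2506.07797.

Ankenman B, Nelson BL, Staum J (2010) Stochastic kriging for simulation metamodeling. *Oper. Res.* 58(2):371–382.

Ding L, Tuo R, Zhang X (2021) High-dimensional simulation optimization via Brownian fields and sparse grids. arXiv:2107.08595.

Ding L, Zhang X (2020) Sample and computationally efficient stochastic kriging in high dimensions. arXiv:2010.06802.

Dũng D, Temlyakov V, Ullrich T (2018) *Hyperbolic Cross Approximation* (Birkhäuser).

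Hülser T, Matera S (2026) Noise-balanced multilevel on-the-fly sparse grid surrogates for coupling Monte Carlo models into continuum models with application to heterogeneous catalysis. arXiv:2602.11006.

Le Gratiet L, Garnier J (2015) Asymptotic analysis of the learning curve for Gaussian process regression. *Machine Learning* 98(3):407–433.

Li C, Gao S, Du J (2022) Convergence analysis of stochastic kriging-assisted simulation with random covariates. arXiv:2211.13685.

Opper M, Vivarelli F (1999) General bounds on Bayes errors for regression with Gaussian processes. *Adv. Neural Inform. Processing Systems* 11.

Plaskota L (1996) *Noisy Information and Computational Complexity* (Cambridge University Press).

Plumlee M (2014) Fast prediction of deterministic functions using sparse grid experimental designs. *J. Amer. Statist. Assoc.* 109:1581–1591.

Ritter K (2000) *Average-Case Analysis of Numerical Problems* (Springer).

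Smolyak SA (1963) Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4:240–243.

Teckentrup AL (2020) Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 8(4):1310–1337.

Wasilkowski GW, Woźniakowski H (1995) Explicit cost bounds of algorithms for multivariate tensor product problems. *J. Complexity* 11(1):1–56.

# Supplemental Material

## EC.1. Estimates for TM Kernels

Let $\mathscr H$ be the reproducing kernel Hilbert space (RKHS) of $k$. For a finite signed measure $\rho$, write $\rho\mathsf Y=\int\mathsf Y\,d\rho$. Since (2) is the best linear predictor,

$$
V(x)=\min_{\nu=\sum_iw_i\delta_{x_i}}\Big\{\operatorname{Var}[(\delta_x-\nu)\mathsf Y]+\sum_i\lambda_iw_i^2\Big\}.\tag{EC.1}
$$

For $f\in\mathscr H$ we have $f(x)=\langle f,k(x,\cdot)-\sum_iw_ik(x_i,\cdot)\rangle_{\mathscr H}+\sum_iw_if(x_i)$. The Cauchy–Schwarz inequality then gives

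$$
f(x)^2\le V(x)\Big(\|f\|_{\mathscr H}^2+\sum_i\lambda_i^{-1}f(x_i)^2\Big).\tag{EC.2}
$$

We also use Schur's test in the following form: for $\gamma>0$,

$$
\sum_{l,l'}2^{-\gamma|l-l'|}t_lt_{l'}\le C_\gamma\sum_lt_l^2.\tag{EC.3}
$$

Let $e_0=1$ and $e_\omega(y)=\sqrt2\cos(\pi\omega y)$ for $\omega\ge1$, with tensor products for multi-indices. Put

$$
\hat\rho(\omega)=\int e_\omega\,d\rho,\qquad\|\rho\|_*^2=\sum_\omega\hat\rho(\omega)^2\prod_j(1+\omega_j)^{-2}.
$$

Write $\partial=\partial_1\cdots\partial_d$ and $O_\delta(x)=\{y\in[0,1]^d:\max_j|y_j-x_j|\le\delta\}$. Let $T_j$ be the operator on $L^2(0,1)$ given by multiplication by $a_j$ plus the integral operator with the bounded kernel $p_j'(y\wedge z)q_j'(y\vee z)$.

**Lemma EC.1.** *Under Assumption 1, the following hold.*

*(i) Let $\rho$ be a finite sum of products of one-dimensional measures of total mass zero, and let $F(y)=\rho(\prod_j(y_j,1])$. Then $\operatorname{Var}[\rho\mathsf Y]=\langle F,(\bigotimes_jT_j)F\rangle_{L^2}$.*

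*(ii) For every finite signed measure $\rho$, $\operatorname{Var}[\rho\mathsf Y]\le C\|\rho\|_*^2$.*

*(iii) For $f\in C_c^\infty((0,1)^d)$, $\|f\|_{\mathscr H}\le C\|\partial f\|_2$.*

*(iv) If $f\in C^\infty([0,1]^d)$ vanishes outside $O_\delta(x)$, then $\|f\|_{\mathscr H}^2\le(1+o(1))\|\partial f\|_2^2/a(x)$ as $\delta\to0$. This is uniform in $f$, and in $x$ on compact sets where $k(x,x)>0$.*

*Proof.* Bilinear identities, inequalities between positive semidefinite kernels, and operator norm bounds all pass to tensor products. We may therefore take $d=1$.

(i) For absolutely continuous $f$, we have $\int f\,d\rho=\int Ff'$. As a function of $z$, the derivative $\partial_yk(y,z)$ equals $a(y)\mathbb 1\{z>y\}$ plus a Lipschitz function with derivative $p'(y\wedge z)q'(y\vee z)$. Integrating $k$ in each variable against a measure of mass zero gives the bilinear form of the claim.

(ii) Write $\rho=\hat\rho(0)\,dy+\rho_0$. The function $F$ associated with $\rho_0$ has sine coefficients $-\hat\rho(\omega)/(\pi\omega)$. Now apply (i) and Parseval's identity.

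(iii) Positivity of $a$ implies that $q(0)>0$, and that either $q(1)>0$ or $q'(1)<0$. Hence $|q'(y)/q(y)|\le C/(1-y)$. On $[0,1)$ the process has the law of $q\,W(p/q)$, where $W$ is a Brownian motion. Changing variables in the RKHS norm of $W$ gives

$$
\|f\|_{\mathscr H}^2=\frac{f(0)^2}{k(0,0)}+\int_0^1\frac{(f'-fq'/q)^2}{a}.\tag{EC.4}
$$

If $k(0,0)=0$, the first term is replaced by the constraint $f(0)=0$. Hardy's inequality yields (iii).

(iv) For small $\delta$, the function $q'/q$ is uniformly bounded on $O_\delta(x)$, and $f(0)=0$ unless $k(0,0)>0$. Moreover, $\|f\|_\infty^2\le2\delta\|f'\|_2^2$. The claim follows from (EC.4) and the continuity of $a$. ∎

## EC.2. Averages of Oversampled Smolyak Formulas

Fix $x\in[0,1]^d$. All bounds in this section are uniform in $x$. Let $Q_b$ be the uniform probability measure on $D_b$. In one dimension, summing a geometric series gives

$$
\int\cos(\pi\omega y)\,dQ_b(y)=0\quad\text{unless }2^{b+1}\text{ divides }\omega.\tag{EC.5}
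$$

In particular, the $e_\omega$ with $\omega<2^b$ are orthonormal in $L^2(Q_b)$.

Define the frequency blocks $I_0=\{0\}$ and $I_l=\{2^{l-1},\dots,2^l-1\}$ for $l\ge1$. Define also $K_l(y)=\sum_{\omega<2^l}e_\omega(x)e_\omega(y)$ and $K_{-1}=0$. For multi-indices, $I_l$ and $K_l$ denote products over the coordinates. Given an integer $L\ge0$ and a multi-index $u$, which we call the offset, set

$$
\begin{aligned}
S_{L,u}&=\sum_{|l|\le L}\bigotimes_j\big(K_{l_j}Q_{l_j+u_j}-K_{l_j-1}Q_{l_j-1+u_j}\big)\\
&=\sum_{L-d<|l|\le L}(-1)^{L-|l|}\binom{d-1}{L-|l|}K_lQ_{l+u}.
\end{aligned}\tag{EC.6}
$$

The second equality is the combination formula (Wasilkowski and Woźniakowski 1995).

Let $S_L$ be the same measure with each $Q$ replaced by Lebesgue measure. Its coefficients equal $e_\omega(x)$ on the blocks with $|l|\le L$ and vanish elsewhere. Consequently,

$$
\|\delta_x-S_L\|_*^2\le C\sum_{|l|>L}2^{-|l|}\le C2^{-L}(L+1)^{d-1}.\tag{EC.7}
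$$

The next lemma controls the effect of replacing integrals by sums.

**Lemma EC.2.** *Let $M\ge0$ be an integer.*

*(i) If $\min_ju_j\ge M$, then $\|S_{L,u}-S_L\|_*^2\le C4^{-M}2^{-L}(L+1)^{d-1}$.*

*(ii) For $l$ in a finite set $\Lambda$, let $f_l=\sum_{\omega\in I_l}c_\omega e_\omega$ with $|c_\omega|\le2^{d/2}$, and let $b(l)\ge l+M$. Then*

$$
\Big\|\sum_{l\in\Lambda}(f_lQ_{b(l)}-f_l\,dy)\Big\|_*^2\le C4^{-M}\sum_{l\in\Lambda}2^{-|l|}.
$$

*Proof.* Consider one dimension first. Let $A(l,u)$ be the set of integers at distance less than $2^l$ from a positive multiple of $2^{l+u+1}$. By (EC.5), for each $\omega$ there is at most one $\omega'<2^l$ with $\int e_\omega e_{\omega'}\,dQ_{l+u}\ne0$. If $\omega\notin A(l,u)$, these integrals agree with the Lebesgue integrals.

Put $A'(l,u)=A(l,u)\cup A(l-1,u)$, with $A(-1,u)=\emptyset$. For the weight $\mu(Z)=\sum_{\omega\in Z}(1+\omega)^{-2}$,

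$$
\mu(I_l)\le C2^{-l},\qquad\mu(A'(l,u))\le C\sum_{r\ge1}2^l(r2^{l+u})^{-2}\le C4^{-u}2^{-l}.
$$

Now return to $d$ dimensions. In case (i), let $v_l$ be the $l$-th term in the first line of (EC.6) minus its Lebesgue counterpart. In case (ii), let $v_l=f_lQ_{b(l)}-f_l\,dy$ and $u=b(l)-l$. In both cases the preceding observations give

$$
|\hat v_l|\le C\sum_{j=1}^d\mathbb 1_{Z_{l,j}}.
$$

Here $Z_{l,j}$ is the product set whose $j$-th factor is $A'(l_j,u_j)$ and whose other factors are $I_{l_{j'}}\cup A'(l_{j'},u_{j'})$. The product weight of $Z_{l,j}\cap Z_{l',j}$ is at most

$$
C4^{-M}\prod_{j'}2^{-\max(l_{j'},l'_{j'})}=C4^{-M}2^{-(|l|+|l'|)/2}\,2^{-|l-l'|/2}.
$$

By (EC.3), $\|\sum_lv_l\|_*^2\le C4^{-M}\sum_l2^{-|l|}$ over any index set. This proves (ii).

For (i), fix $\omega$. The sum of $\hat v_l(\omega)$ over all $l$ has finitely many nonzero terms and telescopes to zero. Indeed, in one dimension $K_lQ_{l+u}$ and $K_l\,dy$ both have coefficient $e_\omega(x)$ once $2^l>\omega$. Hence $S_{L,u}-S_L=-\sum_{|l|>L}v_l$ coefficientwise, and (i) follows. ∎

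Averaging over offsets reduces the sum of squared weights in proportion to the number of offsets.

**Lemma EC.3.** *Let $\mathcal U$ be a nonempty set of offsets with $|u|=\tau-1-L$. The measure $\bar S=|\mathcal U|^{-1}\sum_{u\in\mathcal U}S_{L,u}$ is supported on $\mathcal X_\tau$, and*

$$
\sum_y\bar S(\{y\})^2\le C\,\frac{2^{L-\tau}(L+1)^{d-1}}{|\mathcal U|}.
$$

*Proof.* Let $c_l$ be the scalar coefficient in the second line of (EC.6), extended by zero. Only the grids $D_b$ with $\tau-d\le|b|\le\tau-1$ occur. Since these grids are disjoint, for $y\in D_b$ we have

$$
\bar S(\{y\})=\frac{2^{-|b|}}{|\mathcal U|}\sum_{l:\,b-l\in\mathcal U}c_lK_l(y).
$$

For $l,l'\le b$, discrete orthonormality gives

$$
0\le\int K_lK_{l'}\,dQ_b\le2^d\prod_j2^{\min(l_j,l_j')}=2^d\,2^{(|l|+|l'|)/2}\,2^{-|l-l'|/2}.
$$

By (EC.3), the squared weights on $D_b$ sum to at most $C2^{-\tau}|\mathcal U|^{-2}\sum_{l:\,b-l\in\mathcal U}c_l^22^{|l|}$. On summing over $b$, each $l$ is counted $|\mathcal U|$ times. Finally, $\sum_lc_l^22^{|l|}\le C2^L(L+1)^{d-1}$. ∎

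## EC.3. Convergence Rate Analysis

We begin with a lower bound that holds for any design. Choose $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\|\varphi\|_2=1$. For multi-indices $l$ and $r$ with $r_j<2^{l_j}$, put

$$
\varphi_{l,r}(y)=\prod_j2^{l_j/2}\varphi(2^{l_j}y_j-r_j).
$$

There are $J_L=2^L\binom{L+d-1}{d-1}$ such functions with $|l|=L$. Let $\kappa_L(y)$ be the number of them that do not vanish at $y$.

**Lemma EC.4.** *For every design and every $L\ge0$,*

$$
\mathrm{IMSE}\ge\frac{c\,J_L^2}{4^LJ_L+2^L\sum_i\kappa_L(x_i)/\lambda_i}.
$$

*Proof.* We first show that $\|\sum t_{l,r}\varphi_{l,r}\|_2^2\le C\sum t_{l,r}^2$. In one dimension, let $h_l=\sum_rt_{l,r}\varphi_{l,r}$, a sum with disjoint supports. The antiderivative of $\varphi$ is compactly supported in $(0,1)$. For $l<l'$, integration by parts therefore gives

$$
|\langle h_l,h_{l'}\rangle|\le C2^{l-l'}\|t_{l,\cdot}\|\,\|t_{l',\cdot}\|.
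$$

The claim follows from (EC.3) and tensorization. It also holds with $\varphi'$ in place of $\varphi$.

Now let $f_x(y)=\sum_{|l|=L}\sum_r\varphi_{l,r}(x)\varphi_{l,r}(y)$. The claim and Lemma EC.1(iii) yield

$$
\int f_x(x)\,dx=J_L,\qquad\int\|f_x\|_{\mathscr H}^2\,dx\le C4^LJ_L,\qquad\int f_x(y)^2\,dx\le C2^L\kappa_L(y).
$$

Apply (EC.2) to $f_x$, take square roots, integrate over $x$, and use the Cauchy–Schwarz inequality. ∎

### EC.3.1. Proof of Theorem 1

For $0<\lambda\le\lambda_0$, let $s(\lambda)$ be the least integer $s\ge0$ with $4^s(1+s)^{d-1}\ge\lambda2^\tau$. Then

$$
s(\lambda)\le\tau/2+C,\qquad R(\tau,\lambda)\asymp\tau^{d-1}2^{s(\lambda)-\tau}.
$$

*Upper bound.* Put $s=s(\lambda_{\max})$ and $L=\tau-1-s$, which is nonnegative for large $\tau$. Let $\mathcal U$ consist of all offsets with $|u|=s$, so that $|\mathcal U|\asymp(1+s)^{d-1}$. Take $\nu=\bar S$ in (EC.1).

The first term of (EC.1) is bounded using Lemma EC.1(ii), (EC.7), Lemma EC.2(i) with $M=0$, and convexity. The second is bounded using Lemma EC.3. This gives

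$$
V(x)\le C\tau^{d-1}\Big(2^{s-\tau}+\frac{\lambda_{\max}2^{-s}}{(1+s)^{d-1}}\Big)\le C\tau^{d-1}2^{s-\tau}.
$$

*Lower bound.* If $y\in D_b$ and $l_j>b_j$ for some $j$, then $2^{l_j}y_j$ is an integer, so $\varphi_{l,r}(y)=0$. For each $l$, at most one $r$ contributes to $\kappa_L(y)$. Every design point has $|b|\le\tau$, and hence

$$
\kappa_{\tau+1}(x_i)=0,\qquad\kappa_L(x_i)\le\#\{l\le b:|l|=L\}\le(1+\tau-L)^{d-1}\quad(L\le\tau).
$$

Put $s=s(\lambda_{\rm har})$. If $s=0$, Lemma EC.4 with $L=\tau+1$ gives $\mathrm{IMSE}\ge c2^{-\tau}\tau^{d-1}$.

If $s\ge1$, minimality of $s$ gives $4^s(1+s)^{d-1}\le C\lambda_{\rm har}2^\tau$. With $L=\tau-s\asymp\tau$, we obtain

$$
2^L\sum_i\frac{\kappa_L(x_i)}{\lambda_i}\le\frac{2^Ln(1+s)^{d-1}}{\lambda_{\rm har}}\le C8^L\tau^{d-1}\le C4^LJ_L.
$$

Lemma EC.4 now gives $\mathrm{IMSE}\ge c4^{-L}J_L\asymp\tau^{d-1}2^{s-\tau}$. ∎

### EC.3.2. Proof of Proposition 1

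Each location is chosen from the past data and possibly independent randomization. The selection rule therefore contributes no factor depending on $\mathsf Y$ to the likelihood. Given the full history, $\mathsf Y(x)$ has the conditional variance $V(x)$ of the realized design. It thus suffices to bound the IMSE of an arbitrary fixed design.

For any design, $\kappa_L\le2^{-L}J_L$ and $\sum_i\lambda_i^{-1}\le CB$. Lemma EC.4 gives $\mathrm{IMSE}\ge cJ_L/(4^L+B)$. Choose $L$ with $4^L\asymp B$. ∎

### EC.3.3. Proof of Corollary 1

Every allocation has $\lambda_{\rm har}\asymp n/B$, and those in (i) also have $\lambda_{\max}\asymp n/B$. By Theorem 1, it suffices to decide when

$$
\varrho=\frac{R(\tau,n/B)}{B^{-1/2}(\log B)^{d-1}}
$$

is bounded. Put $z=2^\tau n/B\asymp n^2/(B\tau^{d-1})$.

If $z\le1$, then $B\ge c4^\tau\tau^{d-1}$. Since $B^{1/2}(\log B)^{1-d}$ is eventually increasing, the first term of $R$ gives $\varrho\ge c\tau^{(d-1)/2}$. If $z>1$, then $\log B\asymp\tau$ and $\varrho\asymp[\tau/\log(2+z)]^{(d-1)/2}$.

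Thus $\varrho$ is bounded if and only if $\liminf\log(2+z)/\tau>0$. This is equivalent to $\liminf\log n/\log B>1/2$. The lower bound in (i) is Proposition 1. ∎

## EC.4. Asymptotic Constants

This section works under the hypotheses of Theorem 2. We construct a predictor for (EC.1) and a test function for (EC.2) whose values agree to first order.

### EC.4.1. The Critical Frequencies

Put

$$
s=\tfrac12(\tau-\log_2m),\qquad L=\lfloor\tfrac12\log_2N\rfloor,\qquad\varepsilon=2^{-L}L^{d-1}.
$$

By (3), $N\sim m2^\tau s^{d-1}/(d-1)!$. It follows that $\tau-L\sim s\to\infty$, $L\asymp\tau$, and $\varepsilon\asymp\Phi$.

Let $n(v)$ be the number of design points in $\bigcup_{b\ge v}D_b$. Uniformly over multi-indices with $|v|=L+O(1)$,

$$
n(v)=2^{|v|}\,|\mathcal X_{\tau-|v|}|\sim N/m.\tag{EC.8}
$$

Fix positive integers $U$ and $M$. We will let $\tau\to\infty$, then $M\to\infty$, and then $U\to\infty$. The notation $o(\cdot)$ refers to the first limit, and all bounds are for $\tau$ large in terms of $U$ and $M$. Constants $C$ depend on neither $U$ nor $M$, and constants $C_U$ do not depend on $M$. We call a quantity *negligible* if its absolute value is at most

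$$
\big(C2^{-U/2}+C_U2^{-M/4}+o(1)\big)\varepsilon.
$$

Define

$$
\Lambda=\{l:\ L-U\le|l|\le L+U,\ \min_jl_j\ge\sqrt\tau\}.
$$

The condition on $\min_jl_j$ removes only $o(L^{d-1})$ indices. Also, $\sum_{l\in\Lambda}2^{-|l|}\le C_U\varepsilon$.

For a given $x$, put

$$
\theta=\frac{\sigma^2(x)}N\asymp4^{-L},\qquad P_\omega=\prod_j\pi\omega_j,\qquad g_\omega=\frac1{1+\theta P_\omega^2/a(x)}.
$$

The multiplier $g_\omega$ is the Wiener filter with its coefficients frozen at $x$. For $l\in\Lambda$, let

$$
f_l=\sum_{\omega\in I_l}g_\omega e_\omega(x)e_\omega,\qquad\rho_l=\sum_{\omega\in I_l}(1-g_\omega)e_\omega(x)e_\omega\,dy,\qquad F_l(y)=\rho_l\Big(\prod_j(y_j,1]\Big).
$$

Finally, put $\Gamma(x)=\theta\sum_{l\in\Lambda}f_l(x)$. Each term satisfies $0\le\theta f_l(x)\le C_U2^{-L}$.

**Lemma EC.5.** *Let $\beta_\tau(x)$ be the number of coordinates of $x$ within $1/\tau$ of $\{0,1\}$. Up to an error of at most $(C2^{-U}+o(1))\varepsilon$:*

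*(i) $\Gamma(x)\le2^{\beta_\tau(x)}\psi(x)\Phi$, uniformly in $x$.*

*(ii) $\Gamma(x)=2^{\beta(x)}\psi(x)\Phi$, for each fixed $x$ and uniformly on compact subsets of $(0,1)^d$.*

*Proof.* Extend $g_\omega$ to real $\omega$ and substitute $t=\prod_j\omega_j$. Uniformly in $x$,

$$
\theta\int_{[1,\infty)^d}g_\omega\,d\omega=\frac\theta{(d-1)!}\int_1^\infty\frac{(\log t)^{d-1}\,dt}{1+\theta\pi^{2d}t^2/a(x)}\sim\frac{\sqrt{\theta a(x)}}{\pi^d}\cdot\frac\pi2\cdot\frac{(\frac12\log N)^{d-1}}{(d-1)!}=\psi(x)\Phi.
$$

The box $\prod_j[2^{l_j-1},2^{l_j})$ contributes at most $C2^{-L}2^{-||l|-L|}$ to the left side. The boxes with $l\notin\Lambda$ thus contribute at most $(C2^{-U}+o(1))\varepsilon$ in total. On the remaining boxes, $g$ varies by a factor $1+o(1)$ over each unit cube. Hence $\theta\sum_{l\in\Lambda}\sum_{\omega\in I_l}g_\omega=\psi(x)\Phi$ within the stated error.

The sum defining $\Gamma(x)$ has the extra factor $e_\omega(x)^2=\prod_j(1+\cos2\pi\omega_jx_j)$. Each factor in this product lies in $[0,2]$, and it equals $2$ when $x_j\in\{0,1\}$.

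If $x_j$ is at distance at least $1/\tau$ from $\{0,1\}$, the partial sums of $\cos2\pi\omega_jx_j$ are $O(\tau)$. Since $g$ is monotone in $\omega_j$, summation by parts shows that deleting this cosine changes the sum over $I_l$ by at most $C_U\tau2^{L-\sqrt\tau}$. The total effect on $\Gamma(x)$ is $o(\varepsilon)$. Both claims follow. ∎

The next lemma localizes these functions near $x$. Put

$$
E_l(y)=\prod_j(1+2^{l_j}|y_j-x_j|)^{-1}.
$$

**Lemma EC.6.** *The following bounds are uniform in $x$.*

*(i) For $l\in\Lambda$ and $\alpha\in\{0,1\}^d$, we have $|\partial^\alpha f_l|\le C_U2^{L+\alpha\cdot l}E_l$ and $|F_l|\le C_UE_l$.*

*(ii) For $\Lambda'\subseteq\Lambda$, we have $\|\sum_{l\in\Lambda'}E_l^{3/4}\|_2^2\le C\sum_{l\in\Lambda'}2^{-|l|}$. If $l\le b+r$ for all $l\in\Lambda'$, where $r\ge0$ is an integer, the same bound holds in $L^2(Q_b)$ with a constant depending on $r$.*

*Proof.* (i) In one dimension, $\operatorname{dist}(x+y,2\mathbb Z)\ge|x-y|$. Consider the sum of $\cos(\pi\omega x)\cos(\pi\omega y)$, or of $\cos(\pi\omega x)\sin(\pi\omega y)$, over a subinterval of $I_l$. By the product-to-sum formulas, it is at most $C\min(2^l,|x-y|^{-1})$ in absolute value.

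Each function in (i) is a sum over $I_l$ of products of such terms, multiplied by a function of $z=(\omega_j2^{-l_j})_j\in[\frac12,1]^d$. Extract the factor $2^{\alpha\cdot l}$ in the case of $\partial^\alpha f_l$, and the factor $2^{-|l|}$ in the case of $F_l$. The remaining multiplier has derivatives up to order $d$ bounded by $C_U$, because $\theta4^{|l|}\le C_U$. Summation by parts in each coordinate proves (i).

(ii) For integers $l\le l'$,

$$
\int_{\mathbb R}\frac{dt}{(1+2^l|t|)^{3/4}(1+2^{l'}|t|)^{3/4}}\le2^{-3l'/4}\int_{\mathbb R}\frac{dt}{(1+2^l|t|)^{3/4}|t|^{3/4}}=C2^{-(l+l')/2}\,2^{-(l'-l)/4}.
$$

Multiply over the coordinates and apply (EC.3). For the discrete version, note that on the cell of side lengths $2^{-b_j}$ centered at a point of $D_b$, the function $E_l$ varies by a factor of at most $(1+2^r)^d$. ∎

Write $O=O_{1/\tau}(x)$. Since $\min_jl_j\ge\sqrt\tau$ on $\Lambda$, we have, uniformly in $l\in\Lambda$ and $x$,

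$$
E_l\le o(1)\,E_l^{3/4}\quad\text{outside }O.\tag{EC.9}
$$

### EC.4.2. The Upper Bound

**Proposition EC.1.** *Uniformly in $x\in[0,1]^d$, $V(x)\le\Gamma(x)$ up to a negligible quantity.*

*Proof.* We treat low and critical frequencies separately.

For the low frequencies, let $\bar S$ be the average of $S_{L-U-1,u}$ over all offsets with $|u|=\tau-L+U$ and $\min_ju_j\ge M$. The number of these offsets is asymptotic to $s^{d-1}/(d-1)!$.

For $l\in\Lambda$, let $\bar Q_l$ be the uniform probability measure on the $n(l+M)$ design points in $\bigcup_{b\ge l+M}D_b$. In (EC.1), take

$$
\nu=\bar S+W,\qquad W=\sum_{l\in\Lambda}f_l\bar Q_l.
$$

Put $\rho=\sum_{l\in\Lambda}\rho_l$. Then $\delta_x-\nu=\rho+\rho'$, where

$$
\rho'=\rho''+(S_{L-U-1}-\bar S)+\sum_{l\in\Lambda}(f_l\,dy-f_l\bar Q_l).
$$

Here $\rho''$ has coefficients $e_\omega(x)$ on the blocks with $|l|\ge L-U$ and $l\notin\Lambda$, and has zero coefficients elsewhere.

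*Remainder terms.* Summing $2^{-|l|}$ over those blocks gives $\|\rho''\|_*^2\le(C2^{-U}+o(1))\varepsilon$. The other two parts of $\rho'$ are convex combinations of the measures estimated in Lemma EC.2. Their squared norms are therefore at most $C_U4^{-M}\varepsilon$.

By Lemma EC.3, the noise variance of $\bar S$ is at most

$$
Cm^{-1}2^{L-U-\tau}L^{d-1}s^{1-d}\le C2^{-U}\varepsilon.
$$

Together with Lemma EC.1(ii), these bounds give

$$
\operatorname{Var}[\rho'\mathsf Y]+\sum_i\lambda_i\bar S(\{x_i\})^2\le\big(C2^{-U}+C_U4^{-M}+o(1)\big)\varepsilon.\tag{EC.10}
$$

*Main terms.* In the rest of this proof, sums over $\omega$ range over $\bigcup_{l\in\Lambda}I_l$. Let $F=\sum_{l\in\Lambda}F_l$. Lemma EC.6 and (EC.9) give $\|F\|_2^2\le C_U\varepsilon$ and $\|F\mathbb 1_{O^c}\|_2^2=o(\varepsilon)$.

Compressed to functions supported within $1/\tau$ of $x_j$, the operator $T_j$ differs from $a_j(x_j)$ times the identity by $o(1)$ in norm. Lemma EC.1(i) and Parseval's identity thus yield

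$$
\operatorname{Var}[\rho\mathsf Y]=a(x)\sum_\omega\frac{(1-g_\omega)^2e_\omega(x)^2}{P_\omega^2}+o(\varepsilon).\tag{EC.11}
$$

At a design point $y\in D_b$, the weight of $W$ is $\sum_{l\in\Lambda:\,l+M\le b}f_l(y)/n(l+M)$. Discrete orthonormality and (EC.8) give

$$
\sum_iW(\{x_i\})^2=\sum_{l\in\Lambda}\frac{\|f_l\|_2^2}{n(l+M)}=(1+o(1))\frac mN\sum_\omega g_\omega^2e_\omega(x)^2.
$$

By Lemma EC.6 and (EC.9), the points outside $O$ contribute at most

$$
o(1)\,(m/N)^2\,4^L\sum_{l\in\Lambda}n(l+M)2^{-|l|}=o(m\varepsilon).
$$

Inside $O$, we have $\lambda_i=(1+o(1))\sigma^2(x)/m$. Hence

$$
\sum_i\lambda_iW(\{x_i\})^2=\theta\sum_\omega g_\omega^2e_\omega(x)^2+o(\varepsilon).\tag{EC.12}
$$

The identity $a(x)(1-g_\omega)^2/P_\omega^2+\theta g_\omega^2=\theta g_\omega$ shows that (EC.11) and (EC.12) add up to $\Gamma(x)+o(\varepsilon)$. This is at most $C\varepsilon$ by Lemma EC.5. The objective in (EC.1) is a squared seminorm of the pair $(\delta_x-\nu,\nu)=(\rho,W)+(\rho',\bar S)$. The triangle inequality and (EC.10) finish the proof. ∎

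### EC.4.3. The Lower Bound

We cut off each $f_l$ so that it vanishes on the grids that are too coarse to resolve it. Let $\Lambda_x$ be the set of $l\in\Lambda$ such that

$$
\operatorname{dist}(x_j,D_b)\ge2^{M-l_j}\quad\text{for all }j\text{ and all integers }0\le b<l_j-2M.\tag{EC.13}
$$

**Proposition EC.2.** *Uniformly in $x$ on compact sets where $k(x,x)>0$, $V(x)\ge\theta\sum_{l\in\Lambda_x}f_l(x)$ up to a negligible quantity.*

*Proof.* Choose $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Put

$$
\chi_l(y)=\prod_j\chi\big(2^{l_j-M}(y_j-x_j)\big),\qquad f=\sum_{l\in\Lambda_x}\chi_lf_l.
$$

In this proof, $l$ ranges over $\Lambda_x$ and $\omega$ over the corresponding blocks. The function $f$ is supported in $O$, and $f(x)=\sum_\omega g_\omega e_\omega(x)^2$.

*The RKHS norm.* On the support of $1-\chi_l$, we have $E_l\le C2^{-M/4}E_l^{3/4}$. Lemma EC.6(i) and Leibniz's rule therefore give

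$$
|(1-\chi_l)f_l|\le C_U2^{L-M/4}E_l^{3/4},\qquad|\partial((1-\chi_l)f_l)|\le C_U4^L2^{-M/4}E_l^{3/4}.\tag{EC.14}
$$

Moreover, $\theta^2\|\sum_l\partial f_l\|_2^2=\theta^2\sum_\omega g_\omega^2P_\omega^2e_\omega(x)^2\le C_U\varepsilon$. Lemmas EC.1(iv) and EC.6(ii) now imply

$$
\theta^2\|f\|_{\mathscr H}^2\le\frac{\theta^2}{a(x)}\sum_\omega g_\omega^2P_\omega^2e_\omega(x)^2+\big(C_U2^{-M/4}+o(1)\big)\varepsilon.\tag{EC.15}
$$

*The values on the design.* By (EC.13), $\chi_l$ vanishes on $D_b$ unless $l\le b+2M$. On $D_b$ we may thus write

$$
f=\sum_{l\le b}f_l-\sum_{l\le b}(1-\chi_l)f_l+\sum_{l\le b+2M,\ l\not\le b}\chi_lf_l.
$$

We sum the square of each of these three parts over $\mathcal X_\tau$. By discrete orthonormality and (EC.8), the first part gives

$$
\sum_ln(l)\|f_l\|_2^2=(1+o(1))\frac Nm\sum_\omega g_\omega^2e_\omega(x)^2\le C_U\frac Nm4^L\varepsilon.
$$

By (EC.14) and Lemma EC.6(ii), the second part gives at most

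$$
C_U2^{-M/2}4^L\sum_ln(l)2^{-|l|}\le C_U2^{-M/2}\frac Nm4^L\varepsilon.
$$

By Lemma EC.6 with $r=2M$, the third part gives at most a constant depending on $U$ and $M$ times

$$
4^L\sum_l\big(n(l-2M)-n(l)\big)2^{-|l|}=o\Big(\frac Nm4^L\varepsilon\Big).
$$

The last equality holds because both counts are asymptotic to $N/m$ by (EC.8).

On $O$ we have $\theta^2\lambda_i^{-1}N/m=(1+o(1))\theta$, and $\theta\asymp4^{-L}$. The triangle inequality thus gives

$$
\theta^2\sum_i\frac{f(x_i)^2}{\lambda_i}\le\theta\sum_\omega g_\omega^2e_\omega(x)^2+\big(C_U2^{-M/4}+o(1)\big)\varepsilon.\tag{EC.16}
$$

By the definition of $g_\omega$, the main terms of (EC.15) and (EC.16) add up to $\theta f(x)$. Finally, (EC.2) implies

$$
V(x)\ge2\theta f(x)-\theta^2\Big(\|f\|_{\mathscr H}^2+\sum_i\lambda_i^{-1}f(x_i)^2\Big),
$$

and the claim follows. ∎

### EC.4.4. Proof of Theorem 2

*Part (i).* The set where $\beta_\tau>0$ has measure $o(1)$. Proposition EC.1 and Lemma EC.5(i) therefore give $\mathrm{IMSE}\le\Phi\int\psi$ up to a negligible quantity.

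For the reverse bound, fix $l\in\Lambda$. In coordinate $j$, condition (EC.13) excludes fewer than $2^{l_j-2M}$ intervals, each of length $2^{M-l_j+1}$. The set of $x$ with $l\notin\Lambda_x$ thus has measure at most $d2^{1-M}$. It follows that

$$
\int\theta\sum_{l\in\Lambda\setminus\Lambda_x}f_l(x)\,dx\le C_U2^{-M}\varepsilon.
$$

For fixed $\eta>0$, Proposition EC.2 and Lemma EC.5(ii) now give $\mathrm{IMSE}\ge\Phi\int_{[\eta,1-\eta]^d}\psi$ up to a negligible quantity. Divide by $\Phi$, take the limits in $\tau$, $M$, and $U$, and let $\eta\to0$.

*Part (ii).* Moving each coordinate within $1/\tau$ of $\{0,1\}$ to that endpoint changes $\psi$ by $o(1)$. Hence $2^{\beta_\tau(x)}\psi(x)\le\max2^\beta\psi+o(1)$, and the upper bound follows as before.

For the lower bound, let the coordinates of $x$ be rational with a common odd denominator $r$. Then $\operatorname{dist}(x_j,D_b)\ge2^{-b-1}/r$ for all $b$, so $\Lambda_x=\Lambda$ once $2^M\ge r$. Proposition EC.2 and Lemma EC.5(ii) give

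$$
\liminf V(x)/\Phi\ge2^{\beta(x)}\psi(x).
$$

Such points are dense in the cube and in each of its faces, and they include the vertices. Taking the supremum over them proves (ii). ∎

## EC.5. Model Misspecification

*Proof of Theorem 3.* By (EC.4), the RKHS of $k_j$ is $H^1(0,1)$. The RKHS of $k_j^*$ consists of $C^1$ functions, so it is contained in $H^1(0,1)$. The inclusion is continuous by the closed graph theorem. Taking products shows that $Ck-k^*$ is positive semidefinite for some $C$. The misspecified MSE is therefore at most $CV(x)$, and Theorem 1 gives the first bound.

For the second bound, let $w=(\mathbf K+\mathbf\Sigma)^{-1}\mathbf k(x)$ and $w^\circ=\mathbf K^{-1}\mathbf k(x)$. Comparing these two weight vectors in (EC.1) gives

$$
(w-w^\circ)^\top\mathbf K(w-w^\circ)+w^\top\mathbf\Sigma w\le(w^\circ)^\top\mathbf\Sigma w^\circ.
$$

Hence the misspecified MSE is at most

$$
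2\operatorname{Var}\Big[\mathsf Y^*(x)-\sum_iw_i^\circ\mathsf Y^*(x_i)\Big]+C\lambda_{\max}\|w^\circ\|^2.\tag{EC.17}
$$

We first describe $w^\circ$ and then bound the two terms.

*One-dimensional weights.* Let $\pi_l^x$ be the measure of noiseless kriging weights at $x$ for the design $G_l=\bigcup_{b\le l}D_b$. Put $\Delta_l=\pi_l^x-\pi_{l-1}^x$, with $\pi_{-1}^x=0$.

By the Markov property, $\pi_l^x$ is carried by the at most two neighbors of $x$ in $G_l$. Its weights are nonnegative because $p/q$ is increasing; they are given explicitly in Proposition 1(ii) of Ding and Zhang (2020). Since $\pi_l^x$ reproduces the positive Lipschitz function $k_j(\cdot,\frac12)$, its mass is $1+O(2^{-l})$.

For $y\in G_l$, nestedness of the designs gives

$$
\pi_l^x(\{y\})=\sum_{y'}\pi_{l+1}^x(\{y'\})\,\pi_l^{y'}(\{y\})\ge\pi_{l+1}^x(\{y\}).
$$

The weight of $y$ is thus zero until $y$ enters the design, and it is bounded and nonincreasing afterward. Therefore

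$$
\sum_l|\Delta_l(\{y\})|\le C.\tag{EC.18}
$$

*Weights on a TSG.* We use the hierarchical basis, as Ding and Zhang (2020) do. For $y\in D_l$ in one dimension, let $\phi_y$ be $k_j(\cdot,y)$ minus its kriging interpolant on $G_{l-1}$. By the Markov property, $\phi_y$ vanishes outside the component of $[0,1]\setminus G_{l-1}$ that contains $y$. These functions form an orthogonal basis of the increment between the kernel spans of $G_{l-1}$ and $G_l$.

For $y\in D_b$ in $d$ dimensions, $\bigotimes_j\phi_{y_j}$ equals $k(\cdot,y)$ plus a combination of kernel sections at points of smaller total level. The products indexed by a TSG therefore span the same space as its kernel sections. For each $b$, at most one of these products is nonzero at $x$. Since kriging is the orthogonal projection onto this space,

$$
\sum_iw_i^\circ\delta_{x_i}=\sum_{l\in\mathcal L}\bigotimes_j\Delta_{l_j},\qquad\{|l|\le\tau-1\}\subseteq\mathcal L\subseteq\{|l|\le\tau\},\tag{EC.19}
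$$

where $\mathcal L$ may depend on $x$.

*The noise term.* By (EC.18), every $w_i^\circ$ is bounded by a constant. The combination formula rewrites the part of (EC.19) with $|l|\le\tau-1$ as $O(\tau^{d-1})$ product measures, each with at most $2^d$ atoms. The part with $|l|=\tau$ adds $O(\tau^{d-1})$ atoms. Hence $\|w^\circ\|^2\le C\tau^{d-1}$.

*The approximation term.* A process with kernel $k_j^*$ is Lipschitz in mean square. By the support and mass of $\pi_l^x$, the measure $\pi_l^x-\delta_x$ applied to this process has standard deviation $O(2^{-l})$. The same then holds for $\Delta_l$.

Since $k^*$ is a product kernel, $(\bigotimes_j\Delta_{l_j})\mathsf Y^*$ has standard deviation at most $C2^{-|l|}$. The sum of these variables over all $l$ converges in mean square to $\mathsf Y^*(x)$. By (EC.19), the variance in (EC.17) is at most

$$
C\Big(\sum_{|l|\ge\tau}2^{-|l|}\Big)^2\le C4^{-\tau}\tau^{2(d-1)}\le Cn^{-2}(\log n)^{4(d-1)}.\qquad∎
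$$

*Verification of Remark 1.* Take the kernel of Example 1, the design $\mathcal X_\tau$, and no noise. Let $\mathsf Y^*\equiv Z$ for a standard normal variable $Z$, so that $k^*\equiv1$. At $x=0$, we have $\pi_l^0=e^{-h}\delta_h$ with $h=2^{-l-1}$. The mass of $\Delta_l$ is therefore positive and of order $2^{-l}$, and these masses sum to one. By (EC.19), the MSE at the origin has order

$$
\Big(\sum_{|l|\ge\tau}2^{-|l|}\Big)^2\asymp n^{-2}(\log n)^{4(d-1)}.
$$

By continuity, the supremum over the open cube is at least as large. ∎
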